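# Nearly Tight Bounds on Coresets for Learning Gaussian Mixture Models of Any Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

A *learning coreset* of a data set $P$ is a weighted subset that can replace $P$ in maximum-likelihood estimation, whatever other data is later merged with it.

We determine its optimal size, up to a power of $\log\log n$, for mixtures of $k$ Gaussians with the usual variance floor and arbitrary eigenvalue ratios. For fixed $d\ge1$ and $k\ge2$, and $n$ points in $[-M,M]^d$ with $M\ge n$, this size is

$$T=(\log n)^{1-1/k}+\min\{\log n,\ \log\log M\}.$$

The lower bound holds for integer points on a line and for every constant approximation factor. The upper bound holds for the factor $1+\varepsilon$, in one pass and near-linear time. The answer is thus $\tilde\Theta((\log n)^{1-1/k})$ on a polynomial grid, and $\tilde\Theta(\log n)$ for unrestricted real input.

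The previous coresets, by Feldman, Kfir and Wu, approximate every mixture. They require an integer grid and have size $(\log M)^{g(d,k)}\log^2 n/\varepsilon^2$.

Our main technique measures the freedom that comes from paying only logarithmically for the volume of a Gaussian.

# 1 Introduction

We first describe the problem. Earlier work is reviewed in Section 1.2 and the results are listed in Section 1.3.

## 1.1 Background

**Gaussian mixture models.** A $k$-GMM $\theta$ is a convex combination of $k$ Gaussian densities in $\mathbb R^d$. Learning it from a worst-case multiset $P$ means minimizing the negative log-likelihood $L(P,\theta)$. As in [11], all covariance eigenvalues are at least $e^\xi/(2\pi)$ for a constant $\xi>0$, which makes $L$ positive. They have no upper bound.

**Strong coresets.** A strong coreset approximates $L(P,\theta)$ for every $\theta$. It serves two main purposes: a good model for it is good for $P$, and this remains true after data from another machine, or from later in a stream, is added.

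**Why learning coresets?** Neither purpose requires the likelihood of every model. It suffices that the coreset $C$ can stand in for $P$ in the optimization over $P\cup Q$, for an unknown $Q$. This is the idea of composable coresets [15]. We ask how small $C$ can be.

## 1.2 Related Work

**Coresets for mixtures.** Feldman, Faulkner and Krause [10] and Lucic et al. [16] gave strong coresets whose size is polynomial in a bound on the eigenvalue ratio. Feldman, Kfir and Wu [11] removed this bound for points of $\{-M,\dots,M\}^d$, through a reduction to projective clustering.

**Projective clustering.** Har-Peled [12] showed that this problem has no small coresets for real input. Edwards and Varadarajan [9] constructed polylogarithmic $\ell_\infty$-coresets on grids, and Varadarajan and Xiao [18] converted them to coresets for sums. Tukan et al. [17] improved the dependence on the ambient dimension. All of these constructions need the grid.

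**Lower bounds on the line.** Har-Peled [13] proved lower bounds that are logarithmic in $n$ and exponential in $k$ for clustering with weighted centers. Dallal and Krauthgamer [8] proved a logarithmic lower bound for movement coresets in min-sum clustering. Such bounds use a query that the adversary chooses. Here the adversary may only add data, after which the model is optimized again.

### 1.2.1 Comparison to the most related result

The conclusion of [11] proposes coresets that preserve only the optimum as a route to smaller sizes. It also expects that the grid, and an exponential dependence on $d$ and $k$, are unavoidable for strong coresets.

We determine what the proposed relaxation gains, as a function of $n$ and $M$, when mergeability is kept. It makes the grid unnecessary, but the exponential dependence on $k$ remains. The table is for constant error and $d,k\ge2$.

| Guarantee | $M=n^{100}$ | Unrestricted input |
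|---|---|---|
| Strong, upper bound [11] | $(\log n)^{g(d,k)+2}$ | none below $n$ |
| Strong, lower bound (Observation 2.2) | $\Omega(\log n/\log\log n)$ | $n$ |
| Learning (this paper) | $\tilde\Theta((\log n)^{1-1/k})$ | $\tilde\Theta(\log n)$ |

## 1.3 Our Contribution

(i) A lower bound of $\Omega(T)$ points for learning coresets, for every constant approximation factor. It holds even if only the optimal *value* is to be preserved. See Theorem 7.1.

(ii) An example on the line with $\log n=O(k\log k)$ in which every such coreset has $2^k$ points. See Theorem 7.1.

(iii) A one-pass construction of size $\varepsilon^{-O(1)}\,T\,(\log\log n)^{k+1}$, which shows that (i) is nearly optimal. An explicit map turns every model for the coreset into an almost equally good model for the data. See Theorem 7.2.

## 1.4 Novel Technique: Trading Volume for Weight

A Gaussian of log-volume $b$ can be stretched by a factor $e^{\varepsilon b}$ at relative cost $O(\varepsilon)$. Hence a wide, distant component can distinguish two points only if their weights differ by a factor $e^{\Omega(b)}$.

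Our main example has $s^{k-1}$ points whose weights decrease by factors of $e^{\Theta(s)}$, so $\log n=\Theta(s^k)$. Each point can be isolated by components of log-volumes about $1,s,\dots,s^{k-1}$. The upper bound shows that this geometric progression is essentially the best use of $k$ components.

## 1.5 Road Map

**From learning to $k+1$ points.** Section 3 proves the lower bounds by adding $k$ heavy points and applying the pigeonhole principle.

**From likelihood to independent sets.** Section 4 defines the stretching. Section 5 bounds the size of sets in which every point can be isolated despite the stretching.

**From independent sets to coresets.** Section 6 uses this bound to discard a quarter of the points. Section 7 iterates that step.

# 2 Problem Statement

**Notation.** We fix $d\ge1$, $k\ge2$ and $\xi>0$. Hidden constants, including those in exponents, depend only on these numbers and, in the lower bounds, on the approximation factor. The number $n$ is sufficiently large, and $n\le M\le\infty$.

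A *weighted set* is a finite list of pairs $(p,w)$ with $p\in\mathbb R^d$ and $w>0$. Locations may repeat, union is concatenation, and $tP$ is $P$ with all weights multiplied by $t$. Integer weights represent multisets.

**Likelihood.** Let $\vartheta$ be the family of $k$-GMMs $\theta=((\omega_a,\mu_a,\Sigma_a))_a$ whose covariance eigenvalues are all at least $e^\xi/(2\pi)$. For each component put

$$b_a=\tfrac12\ln\det(2\pi\Sigma_a),\qquad F_a(x)=(2\pi\Sigma_a)^{-1/2}(x-\mu_a).$$

We call $b_a$ its *log-volume*. The eigenvalues of $2\pi\Sigma_a$ are at least $e^\xi$ and their product is $e^{2b_a}$. Therefore $b_a\ge\beta:=d\xi/2$, and

$$e^{-b_a}\|x-y\|\le\|F_a(x)-F_a(y)\|\le\|x-y\|.\tag{1}$$

The loss of a point is

$$\ell(x,\theta)=-\ln\sum_a\omega_ae^{-b_a-\pi\|F_a(x)\|^2}\ \ge\ \min_a\big(b_a+\pi\|F_a(x)\|^2\big)\ \ge\ \beta.\tag{2}$$

Let $L(P,\theta)=\sum_{(p,w)\in P}w\,\ell(p,\theta)$ and $\operatorname{opt}(P)=\inf_{\theta\in\vartheta}L(P,\theta)$. The optimum is monotone in the weights, and $\operatorname{opt}(tP)=t\operatorname{opt}(P)$.

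**Definition 2.1 (learning coreset).** Let $\alpha>1$, and let $P$ be a multiset of at most $n$ points in $[-M,M]^d$. A weighted set $C$ whose locations belong to $P$ is an *$\alpha$-learning coreset* of $P$ if

$$\alpha^{-1}\operatorname{opt}(P\cup Q)\le\operatorname{opt}(C\cup Q)\le\alpha\operatorname{opt}(P\cup Q)$$

for every multiset $Q$ of at most $n$ integer points in $[-M,M]^d$.

Every strong $\varepsilon$-coreset satisfies this with $\alpha=1/(1-\varepsilon)$. The lower bounds use only this weak definition, while our construction gives more. For comparison, we adapt the example of [12] to strong coresets.

**Observation 2.2.** Let $d,k\ge2$. For large $m$ there are $m$ integer points, with coordinates at most $m^{2m}$, such that no proper subset of total weight $m$ is a strong $\frac12$-coreset.

*Proof.* Take $p_j=(m^{2j},m^{2(m+1-j)})$ for $1\le j\le m$, padded with zeroes. Fix $i$. Mix equally two centered axis-parallel Gaussians with standard deviations $e^{\xi/2}(m^{2(i-1)},m^{2m})$ and $e^{\xi/2}(m^{2m},m^{2(m-i)})$, and $e^{\xi/2}$ on all other axes. The loss of $p_i$ is $\Omega(m^4)$, and every other loss is $O(m\log m)$. So $p_i$ cannot be omitted. ∎

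# 3 From Learning to $k+1$ Points

All points in this section lie on the first axis and are written as numbers. Let $c_0=\ln k+\frac d2\ln(2\pi e^\xi)$. The *price* of a pair $(x,w),(x',w')$ with $w\ge w'$ is

$$\frac w2\ln\frac{(x-x')^2\,w'}{w}.$$

**Lemma 3.1.**

(i) The optimum of $k+1$ weighted points is at least the smallest price of a pair among them.

(ii) For any centers $y_0,\dots,y_{k-1}$ and widths $\sigma_0,\dots,\sigma_{k-1}\ge1$, some $\theta\in\vartheta$ satisfies
$$\ell(x,\theta)\le c_0+\ln\sigma_a+(x-y_a)^2/\sigma_a^2\qquad\text{for all }x\text{ and }a.$$

*Proof.* (i) Fix $\theta$. Two of the points attain the minimum in (2) at the same component $(b,F)$. By (1),
$$\pi\big(\|F(x)\|^2+\|F(x')\|^2\big)\ge e^{-2b}(x-x')^2.$$
Write their price as $wh$. They contribute at least
$$wb+w'e^{-2b}(x-x')^2=w\big(b+e^{2(h-b)}\big)\ge wh,$$
where the inequality holds since $e^{2t}\ge t$ for every $t$.

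(ii) Take $\omega_a=1/k$, $\mu_a=y_a$ and $\Sigma_a=e^\xi\operatorname{diag}(\sigma_a^2,1,\dots,1)$. ∎

The next lemma handles the fact that a coreset chooses its own weights.

**Lemma 3.2.** Let $P=\{(x_j,w_j)\}$ have distinct locations, and let $B\ge1$. Obtain $P_i$ from $P$ by dividing $w_i$ by $B$ and multiplying all other weights by $B$. Suppose that for every $i$ there is $Q_i$ such that both $Q_i$ and $BQ_i$ are allowed in Definition 2.1, and
$$\operatorname{opt}(Q_i\cup\{(x_i,w_i)\})>\alpha\operatorname{opt}(Q_i\cup P_i).\tag{3}$$
Then every $\alpha$-learning coreset $C$ of $P$ contains every $x_i$.

*Proof.* If $C$ gives some $x_i$ weight at least $Bw_i$, then (3) and monotonicity yield
$$\operatorname{opt}(C\cup BQ_i)>\alpha\operatorname{opt}(BP_i\cup BQ_i)\ge\alpha\operatorname{opt}(P\cup BQ_i),$$
a contradiction. So every $x_j$ has weight below $Bw_j$. If $x_i$ is missing, then
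$$\alpha\operatorname{opt}(C\cup Q_i)\le\alpha\operatorname{opt}(P_i\cup Q_i)<\operatorname{opt}(P\cup Q_i),$$
which is again a contradiction. ∎

Let $H$ be the least power of two with $H\ge6\alpha k(c_0+9)$, and let $B=2^H$. In each construction below, $Q_i$ consists of $k$ points $(y_a,W_a)$, $0\le a<k$, with $W_0=W$. We verify two properties:

- **(A)** every pair in $Q_i\cup\{(x_i,w_i)\}$ has price at least $\frac W2\ln B$;
- **(B)** $\operatorname{opt}(Q_i\cup P_i)\le2k(c_0+9)W$.

Since $\frac12\ln B>H/3$, these imply (3) by Lemma 3.1(i). Property (B) is always proved by choosing widths in Lemma 3.1(ii) and assigning each point to a center.

## 3.1 Polynomial grids

**Lemma 3.3.** For every power of two $s\ge2$, there is an instance of (3) with $N=s^{k-1}$ locations in which all coordinates and weights are integers of magnitude $2^{O(s^k)}$.

*Proof.* For $1\le j\le N$ let
$$x_j=B^{HN+(Hs+1)j},\qquad w_j=B^{2Hs(N-j)}.$$
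Fix $i$ and put $W=w_ix_i^2/B$, so that
$$w_jx_j^2=WB^{2(j-i)+1}.\tag{4}$$
Let $y_0=0$, and for $1\le a<k$ let
$$y_a=-x_iB^{Hs^a},\qquad W_a=\frac W{Hs^a}.$$
All weights are powers of two, and $W_a\ge W/(HN)\ge w_i\ge1$. The bound on the magnitudes is immediate.

**Proof of (A).** The pair $y_0,x_i$ has price exactly $\frac W2\ln B$. For $a\ge1$, the pair $y_a,x_i$ has price at least $\frac{W_a}2\ln B^{2Hs^a}=W\ln B$. Two points of $Q_i$ are at distance at least $B^{HN}$, so their price is at least
$$\frac W{2HN}\ln\frac{B^{2HN}}{HN}\ge\frac W2\ln B.$$

**Proof of (B).** Choose $\sigma_0=1$, and $\sigma_a=B^{s^a}$ for $a\ge1$. Then $W_a\ln\sigma_a\le W$, so $Q_i$ costs at most $k(c_0+1)W$.

The total weight of $P_i$ is at most $2Bw_1$, and $W\ge Bw_1B^{2HN}$. Hence the terms $c_0+\ln\sigma_a\le c_0+HN$ contribute at most $W$ over all of $P_i$. It remains to bound the quadratic terms.

Assign $x_1,\dots,x_i$ to $y_0$. By (4), their quadratic terms sum to
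$$\frac{w_ix_i^2}B+\sum_{j<i}Bw_jx_j^2\le3W.\tag{5}$$

Assign $x_j$ to $y_a$ when $s^{a-1}\le j-i<s^a$. This covers every $j>i$. The quadratic term of such a point is at most
$$\frac{2Bw_j(x_j^2+y_a^2)}{\sigma_a^2}\le2WB^{-2(s^a-1-(j-i))}+2WB^{-2Hs(j-i-s^{a-1})}.$$
For each $a$, these two geometric series sum to at most $8W$.

The total is at most $\big(k(c_0+1)+4+8(k-1)\big)W$, which proves (B). ∎

## 3.2 Large grids

**Lemma 3.4.** For every $N\ge1$, there is an instance of (3) with $N$ locations, integer weights $2^{O(N)}$, and integer coordinates of magnitude $2^{2^{O(N)}}$.

*Proof.* For $N<j\le2N$ let $x_j=B^{2j}$ and $w_j=B^{4N-2j+1}$. Fix $i$ and put
$$W=w_ix_i^2/B,\qquad t=W/w_i=B^{4i-1},\qquad Y=x_iB^t.$$
Equations (4) and (5) hold here as well. Let $y_a=-aY$, $W_1=w_i/B$, and $W_a=W$ for $a\ne1$.

**Proof of (A).** The pair $y_0,x_i$ has price $\frac W2\ln B$. In every other pair the distance is at least $Y$, the larger weight is at least $w_i$, and the smaller weight divided by the larger is at least $x_i^{-2}$. The price is therefore at least $w_i\ln(Y/x_i)=W\ln B$.

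**Proof of (B).** Choose $\sigma_1=Y$ and all other widths $1$. Assign $y_1$, and every $x_j$ with $j>i$, to $y_1$. These points have total weight at most $3w_i/B$. Since $x_j\le Y$ and $\ln Y\le2tH$, each has loss at most $c_0+2tH+4\le3tH$. They cost at most $9HW/B\le W$.

The points $x_j\ge1$ with $j\le i$ are assigned to $y_0$ and cost at most $3(c_0+1)W$, by (5). The rest of $Q_i$ costs at most $(k-1)c_0W$. Summing proves (B). ∎

## 3.3 The dependence on $k$

**Lemma 3.5.** There is an instance of (3) with $2^k$ locations, integer coordinates, and integer weights at most $B^3$.

*Proof.* Since $H\ge6k(\ln k+9)$, we have $(2H)^k\le B$. Let $D_a=B^{2H^{a-1}}$ for $1\le a\le k$. Let $P$ consist of the $2^k$ subset sums of these numbers, with unit weights.

Fix $x\in P$. For $0\le a<k$, obtain $y_a$ from $x$ by flipping the coefficient of $D_{a+1}$. Put $W=B^3$, and $W_a=W/(2H^a)$ for $a\ge1$.

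**Proof of (A).** The pair $y_0,x$ has price $\frac W2\ln B$. For any other pair, let $a\ge1$ be the largest index of a center in it. The distance is at least $D_{a+1}/2$, so the price is at least
$$W_a\ln\frac{D_{a+1}}{2B^{3/2}}\ge\frac{W_a}2\ln D_{a+1}=\frac W2\ln B.$$

**Proof of (B).** Choose $\sigma_0=1$ and $\sigma_a=D_a$. The centers cost at most $k(c_0+1)W$. The point $x$, with weight $1/B$, costs at most $2W$ at $y_0$.

Any other point of $P$ is within $2\sigma_a$ of $y_a$, where $a+1$ is the last position in which it differs from $x$. Its loss is at most $c_0+2H^{k-1}+4\le H^k$. These points cost at most $B\,2^kH^k\le W$ in total. ∎

# 4 From $k$-GMM to Inflated $k$-GMM

We now turn to the upper bound. Fix a parameter $V\in[\max\{2,\beta\},\infty]$, which will be $\Theta(\log M)$.

**Definition 4.1 (inflation).** For $\gamma\ge0$, the model $\theta^\gamma$ has the same means as $\theta$, and
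$$\omega_a\mapsto e^{-\beta\gamma}\omega_a+\frac{1-e^{-\beta\gamma}}k,\qquad\Sigma_a\mapsto e^{2(e^\gamma-1)b_a/d}\,\Sigma_a.$$
We write $P\approx_\gamma C$ if
$$L(P,\theta^\gamma)\le e^{3\gamma}L(C,\theta)\quad\text{and}\quad L(C,\theta^\gamma)\le e^{3\gamma}L(P,\theta)$$
for every $\theta\in\vartheta$ such that all log-volumes of $\theta^\gamma$ are at most $V$.

Inflation multiplies each log-volume by $e^\gamma$. It follows that $(\theta^\gamma)^{\gamma'}=\theta^{\gamma+\gamma'}$.

**Lemma 4.2.**

(i) $\ell(x,\theta^\gamma)\le e^{2\gamma}\ell(x,\theta)$ for every $x$. In particular, $P\approx_\gamma P$.

(ii) If $P\approx_\gamma C$ and $P'\approx_\gamma C'$, then $P\cup P'\approx_\gamma C\cup C'$.

(iii) If $P\approx_\gamma P'$ and $P'\approx_{\gamma'}P''$, then $P\approx_{\gamma+\gamma'}P''$.

*Proof.* Inflation turns a density value $f_a=e^{-b_a-\pi\|F_a(x)\|^2}$ into a value of at least $f_a^{e^\gamma}$. By Jensen's inequality and (2),
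$$\ell(x,\theta^\gamma)\le\beta\gamma-\ln\sum_a\omega_af_a^{e^\gamma}\le\beta\gamma+e^\gamma\ell(x,\theta)\le(\gamma+e^\gamma)\,\ell(x,\theta).$$
This proves (i). Part (ii) follows by adding the inequalities, and (iii) by composing them. ∎

For the rest of Sections 4–6, fix $\gamma\in(0,\frac12]$ and put
$$\eta=1/\lceil d/\gamma\rceil,\qquad K=100d/\eta.$$
An affine map $F:\mathbb R^d\to\mathbb R^d$ is a *$v$-map* if $v\ge1$ and all singular values of its linear part lie in $[e^{-v},1]$.

**Definition 4.3 (probe).** A *probe* consists of $k$ triples $(b_a,v_a,F_a)$, where $\beta\le b_a\le V$ and $F_a$ is a $v_a$-map. It defines
$$\operatorname{cost}(x)=\min_a\big(b_a+\|F_a(x)\|^2\big),\qquad\operatorname{cost}^-(x)=\min_a\big(b_a+e^{-2\eta v_a}\|F_a(x)\|^2\big).$$

A model $\theta$ whose log-volumes are at most $V$ gives a probe with $v_a=\max\{1,b_a\}$, by (1). For a constant $c_1\ge1$, this probe satisfies
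$$\operatorname{cost}(x)\le\ell(x,\theta),\qquad\ell(x,\theta^\gamma)\le(c_1/\gamma)\operatorname{cost}^-(x).\tag{6}$$
The first inequality follows from (2). The second follows from $\operatorname{cost}^-(x)\ge\beta$ and
$$\ell(x,\theta^\gamma)\le\ln\frac k{1-e^{-\beta\gamma}}+\min_a\big(e^\gamma b_a+\pi e^{-2\eta b_a}\|F_a(x)\|^2\big).$$

**Definition 4.4 (independent set).** A weighted set $\{(p_i,w_i)\}$ is *independent* if every $i$ has a probe with
$$w_i\operatorname{cost}_i^-(p_i)>2K^2\,w_j\operatorname{cost}_i(p_j)\qquad\text{for all }j\ne i.$$

# 5 From Independent Sets to Chains

We bound the size of independent sets. We first study a purely geometric version, without the additive terms $b_a$.

**Definition 5.1 (isolated family).** An *item* $i$ has a point $p_i$, numbers $u_i,r_i>0$, and $k$ *tests* $(F,v)$, listed by non-decreasing $v$. In each test, $F$ is a $v$-map and
$$u_i\|F(p_i)\|\ge Ke^{\eta v}r_i.$$
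The test *covers* item $j$ if $u_j\|F(p_j)\|\le r_i$. A family of items is *isolated* if, for all $i\ne j$, some test of $i$ covers $j$.

**Definition 5.2 (chain).** A *chain of type $(a,a')$* is a sequence of items $1,\dots,m$ such that:

- $u_1\ge\dots\ge u_m$, and $r_1,\dots,r_m$ is monotone;
- the $a$th test $(F_i,v_i)$ of item $i$ covers all $j<i$;
- the $a'$th test $(G_i,v_i')$ of item $i$ covers all $j>i$.

## 5.1 Short chains

The next lemma is a determinant-growth argument, as in online row sampling [6, 19]. We normalize the potential so that the scale may increase without bound.

**Lemma 5.3.** Let $z_1,\dots,z_m\in\mathbb R^d$ have norm at most $1$, and let $1\le Y_1\le\dots\le Y_m$. Suppose that linear maps $E_i$ satisfy
$$\|E_i\|\le e^{Y_i},\qquad\|E_iz_j\|\le1\ \ (j<i),\qquad\|E_iz_i\|\ge\tfrac K4e^{\eta Y_i/16}.$$
Then $m\le16d/\eta$.

*Proof.* Otherwise we may assume that $m=16d/\eta+1$, and so $48m\le K^2$. Put
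$$S_i=\frac1m\sum_{j\le i}z_jz_j^T,\qquad\Phi(S,Y)=\frac1{2Y}\ln\det\big(I+(e^{2Y}-1)S\big).$$
An eigenvalue $\lambda\in[0,1]$ of $S_i$ contributes $\frac1{2Y}\ln(1-\lambda+\lambda e^{2Y})$. This is the logarithm of a power mean of $1$ and $e$, of order $2Y$. Hence $\Phi(S_i,Y)$ lies in $[0,d]$ and is non-decreasing in $Y$.

Fix $i$, and let $\kappa=e^{2Y_i}-1$ and $R=I+\kappa S_{i-1}$. Let $f=E_i^TE_iz_i/\|E_iz_i\|$. Then $\langle f,z_i\rangle=\|E_iz_i\|$ and $f^TRf\le e^{2Y_i}+\kappa\le3\kappa$. By the matrix determinant lemma and Cauchy–Schwarz,
$$\frac{\det(I+\kappa S_i)}{\det R}=1+\frac\kappa m\,z_i^TR^{-1}z_i\ge\frac\kappa m\cdot\frac{\langle f,z_i\rangle^2}{f^TRf}\ge e^{\eta Y_i/8}.$$
Thus $\Phi(S_i,Y_i)\ge\Phi(S_{i-1},Y_i)+\eta/16$. Monotonicity in $Y$ now gives $\Phi(S_m,Y_m)\ge m\eta/16>d$, a contradiction. ∎

**Lemma 5.4.** A chain has length at most $40d/\eta$ in each of the following cases.

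(a) Its type has $a=a'$.

(b) All $r_i$ are within a factor $2$ of each other, and so are all $v_i$.

(c) All $v_i,v_i'$ are at most some $\nu$, and any two $r_i$ differ by a factor larger than $2e^\nu$.

(d) For some $\tau\ge1$, we have $u_1/u_m\le e^{\eta\tau/8}$ and $\max\{v_i,v_i'\}\ge\tau$ for all $i$.

*Proof.* Let $A_i$ be the linear part of $F_i$. We may assume that $m\ge4$.

**Case (a).** Among the vectors $u_j(p_j,1)\in\mathbb R^{d+1}$, choose a basis of their span with maximum volume. By Cramer's rule, each remaining vector is a combination of the basis with coefficients in $[-1,1]$. Suppose that item $i$ is outside the basis. The map $F_i=G_i$ covers all basis items, so $u_i\|F_i(p_i)\|\le(d+1)r_i<Kr_i$, which is impossible. Hence $m\le d+1$.

**Case (b).** Suppose that $r\le r_i\le2r$ and $\nu\le v_i\le2\nu$, with $\nu\ge1$. Put $z_j=u_j(p_j-p_1)$. Since $u_j\le u_1$, for $i\ge2$ we have
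$$\|A_iz_j\|\le2r_i\ \ (j<i),\qquad\|A_iz_i\|\ge(Ke^{\eta\nu}-1)r_i.$$
Taking $i=m$ gives $\|z_j\|\le D:=4re^{2\nu}$ for all $j<m$. Apply Lemma 5.3 to the indices $1<i<m$, with vectors $z_i/D$, maps $DA_i/(2r_i)$ and $Y_i=3\nu$. It gives $m\le16d/\eta+2$.

**Case (c).** Let $i\ge2$ and $j\notin\{i-1,i\}$. The test $F_i$ covers item $i-1$, and one test of $j$ covers both $i-1$ and $i$. Therefore
$$\frac{(K-1)r_i}{u_i}\le\|p_i-p_{i-1}\|\le\frac{2e^\nu r_j}{u_i},$$
and so $r_i\le2e^\nu r_j$. Taking $(i,j)=(2,4)$ and $(4,2)$ contradicts the assumption.

**Case (d).** Divide all $u_i$ and $r_i$ by $u_m$. Then
$$\begin{aligned}\|F_i(p_j)\|&\le r_i\ \ (j<i),&\qquad\|F_i(p_i)\|&\ge Ke^{\eta(v_i-\tau/8)}r_i,\\ \|G_i(p_j)\|&\le r_i\ \ (j>i),&\|G_i(p_i)\|&\ge Ke^{\eta(v_i'-\tau/8)}r_i.\end{aligned}\tag{7}$$
The numbers $u_i$ play no further role, and (7) is symmetric under reversing the chain. Since tests are listed by $v$, we may assume that $v_i\ge\max\{v_i',\tau\}$ for all $i$.

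Let $D$ be the diameter of $\{p_1,\dots,p_m\}$, and put $y_i=\ln(D/r_i)$. For $i\ge2$, (7) gives
$$\|p_i-p_{i-1}\|\ge(K-1)r_i,\quad\text{and hence}\quad y_i\ge4.\tag{8}$$

If $i\ge j+2$, the predecessors of $i$ and the successors of $j$ overlap and together contain every point. Thus $D\le2e^{v_i}r_i+2e^{v_j}r_j$. It follows that at most two indices have $e^{v_i}r_i<D/4$. Call every other index $i\ge2$ *good*. A good index satisfies
$$v_i\ge y_i-\ln4\ge y_i/2.$$

We use the following consequence of Lemma 5.3, obtained with the vectors $(p_i-p_1)/D$ and the maps $DA_i/(2r_i)$.

$(*)$ *Let $J\subseteq\{2,\dots,m\}$. Suppose that numbers $Y_i\ge\max\{1,y_i\}$ are non-decreasing on $J$ and satisfy $v_i-\tau/8\ge Y_i/16$. Then $|J|\le16d/\eta$.*

Since $v_i\ge\tau$, the last condition holds whenever $v_i\ge Y_i/8$. The mirror image of $(*)$ holds for $G_i$ and $v_i'$, with $p_m$ in place of $p_1$.

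If the $r_i$ are non-increasing, apply $(*)$ to the good indices with $Y_i=y_i$. This gives $m\le16d/\eta+3$.

If the $r_i$ are non-decreasing, then $y_i\ge y_m$ for all $i$. Put $Y=\max\{4y_m,\tau\}$ and consider two groups of indices.

- A good index with $y_i\le Y$ has $v_i\ge\max\{y_m/2,\tau\}\ge Y/8$. So $(*)$ applies to these indices with $Y_i=Y$.
- Let $i\le m-2$ and $y_i>Y$. The map $G_i$ covers $p_{m-1}$ and $p_m$, so (8) gives $2e^{v_i'}r_i\ge2r_m$. Hence $v_i'\ge y_i-y_m\ge3y_i/4$, and $v_i'-\tau/8\ge y_i/2$. The mirror image of $(*)$ applies to these indices with $Y_i=y_i$.

At most five indices belong to neither group. Thus $m\le32d/\eta+5\le40d/\eta$. ∎

## 5.2 Isolated families

**Theorem 5.5 ([1]; see [7, Theorem 1.1]).** Consider a relation on pairs of points of $\mathbb R^t$ that is a Boolean combination of at most $t$ polynomial inequalities of degree at most $t$. There is $c=c(t)$ such that, for $m\ge2$, every sequence of $m^c$ points has a subsequence of length $m$ in which the relation holds either for all pairs $i<j$ or for none.

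Sort an isolated family by non-increasing $u_i$, and encode each item by its $O(1)$ real parameters. Apply Theorem 5.5 in turn to the $2k+1$ relations "$r_i\le r_j$", "test $a$ of $j$ covers $i$" and "test $a$ of $i$ covers $j$". Because the family is isolated, the resulting subsequence is a chain. Hence there is an integer $N_0=\eta^{-O(1)}$ such that

$$\text{any }N_0\text{ items of an isolated family contain a chain longer than }40d/\eta.\tag{9}$$

We call such a chain *long*. The next lemma is where the exponent $1-1/k$ arises.

**Lemma 5.6.** Consider an isolated family.

(i) If all $\ln u_i$ lie in an interval of length $\eta/8$, it has fewer than $N_0$ items.

(ii) If all $\ln u_i$ lie in $[0,\Lambda]$, where $\Lambda\ge2$, it has at most $\eta^{-O(1)}\Lambda^{1-1/k}\log^k\Lambda$ items.

*Proof.* Part (i) follows from (9) and Lemma 5.4(d) with $\tau=1$.

For (ii), let $s=\Lambda^{1/k}$, and consider the $k$ intervals $[s^t,s^{t+1})$ for $0\le t<k$. For each item, one of these intervals contains none of the values $v$ of its tests number $2,\dots,k$. Label the item with such a $t$.

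Fix $t$, and put $\nu=s^t$ and $\tau=s^{t+1}\le\Lambda$. Cut $[0,\Lambda]$ into windows of length $\eta\tau/8$. Group the items labeled $t$ by the window that contains $\ln u_i$, and by the number $a_0$ of their tests with $v<\tau$. There are $O(\Lambda/(\eta\tau))$ groups.

Fix a group. By cases (a) and (d) of Lemma 5.4, a long chain in it has a type with $a\ne a'$ and $a,a'\le a_0$. If $a_0\le1$ there is no such type, so the group has fewer than $N_0$ items.

Assume that $a_0\ge2$. By the choice of the label, test number $a_0$ has $v<\nu$, and therefore so do all of the first $a_0$ tests.

The integer $\lfloor\log_2r_i\rfloor$ takes at most $5\nu N_0$ values in the group. Otherwise, taking every $\lceil4\nu\rceil$th value would give $N_0$ items whose $r_i$ differ pairwise by factors larger than $2^{4\nu-1}\ge2e^\nu$. A long chain among them would contradict case (c).

Now fix $\lfloor\log_2r_i\rfloor$, and fix $\lfloor\log_2v\rfloor$ for each of the first $a_0$ tests. By (9) and case (b), fewer than $N_0$ items remain. So the group has $O(N_0^2\,\nu\log^k\Lambda)$ items.

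Multiplying by the number of groups proves (ii), since $\Lambda\nu/\tau=\Lambda/s=\Lambda^{1-1/k}$. ∎

**Corollary 5.7.** Let
$$T_V=(\log n)^{1-1/k}(\log\log n)^k+\min\{\log n,\log V\}.$$
Every independent set with weights in $[1,n^6]$ has at most $Z=\gamma^{-O(1)}T_V$ points.

*Proof.* Put
$$\lambda_i=\operatorname{cost}_i^-(p_i),\qquad u_i=\sqrt{w_i},\qquad r_i^2=\frac{w_i\lambda_i}{2K^2}.$$
A triple $(b,v,F)$ of probe $i$ with $b\le\lambda_i/2$ satisfies $e^{-2\eta v}\|F(p_i)\|^2\ge\lambda_i/2$. That is, $u_i\|F(p_i)\|\ge Ke^{\eta v}r_i$. We use these triples as the tests of $i$, with repetitions if there are fewer than $k$.

For $j\ne i$, the triple that attains $\operatorname{cost}_i(p_j)$ satisfies
$$u_j\|F(p_j)\|\le r_i\qquad\text{and}\qquad\beta\le b<\frac{w_i\lambda_i}{2K^2w_j}.\tag{10}$$
This triple is a test if $\lambda_i>2V$, and also if $w_i\le K^2w_j$.

Hence the points with $\lambda_i>2V$ form an isolated family, and Lemma 5.6(ii) applies with $\Lambda=3\ln n$.

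Among the other points, (10) shows that the weights differ by a factor of at most $\min\{n^6,V/\beta\}$. Split these points into $O(\eta^{-1}\min\{\log n,\log V\})$ classes, in each of which $\ln u_i$ varies by at most $\eta/8$. Every class with two or more points is an isolated family, and Lemma 5.6(i) applies. ∎

# 6 From Independent Sets to Halving

We use the halving method of discrepancy theory [5]. As in the peeling argument of [18], we first set aside the points whose cost may not be matched by many others.

Let $P$ have $m$ points with weights in $[1,n^6]$, and put $h=\lfloor m/(4Z)\rfloor$. A point $p$ is *shallow* if, for some probe, fewer than $h$ points $q\in P$ satisfy
$$w_p\operatorname{cost}^-(p)\le2K^2\,w_q\operatorname{cost}(q).\tag{11}$$
Otherwise it is *deep*.

> **Algorithm 1: Halve$(P,\gamma)$**
>
> 1. Set $\chi(p)=0$ for every shallow point.
> 2. Draw independent uniform signs $\chi(p)=\pm1$ for the deep points.
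> 3. If most of these signs are positive, replace $\chi$ by $-\chi$.
> 4. Return the points with $\chi(p)\ne-1$, with weights $(1+\chi(p))w_p$.

**Lemma 6.1.** There is a constant $g$ with the following property. Let $\delta\in(0,\frac12]$ and $m\ge\gamma^{-g}\,T_V\ln(m/\delta)$, and let $C$ be the output of Halve$(P,\gamma)$. Then:

(i) $C$ has at most $3m/4$ points.

(ii) With probability at least $1-\delta$, $C\approx_\gamma P$.

(iii) $C$ can be computed with $(m/\gamma)^{O(1)}$ operations on real numbers.

*Proof.* **Size.** For each shallow $p$, fix a probe that shows it to be shallow, and join $p$ to the other shallow points $q$ that satisfy (11). The resulting graph has average degree at most $2h-2$. By Turán's theorem, some set containing at least a $1/(2h)$ fraction of its vertices spans no edge. This set is independent in the sense of Definition 4.4. So there are at most $2hZ\le m/2$ shallow points. At least half of the deep points are discarded, which proves (i).

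**Probability of failure.** For $\theta\in\vartheta$ and $y\ge0$, define the range
$$R(\theta,y)=\{p\in P:\ w_p\,\ell(p,\theta)>y\}.$$
A point belongs to it exactly when the mixture density at $p$ is below $e^{-y/w_p}$.

A set system with $O(1)$ real parameters, whose membership test uses $O(1)$ arithmetic operations, comparisons and exponentials, has VC-dimension $O(1)$ [2, Theorem 8.14]. The same fact is used in [11, 16]. By Sauer's lemma, there are $m^{O(1)}$ distinct ranges. Write $\chi(R)=\sum_{p\in R}\chi(p)$. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$,
$$|\chi(R)|\le\sqrt{\zeta|R|}\quad\text{for every range }R,\qquad\text{where }\zeta=O(\ln(m/\delta)).\tag{12}$$
Step 3 does not affect (12), and we assume it from now on. Put $\Gamma=2K^2c_1/\gamma$. For a sufficiently large constant $g$, the assumption on $m$ gives $h\ge32\Gamma\zeta/\gamma^2$.

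**Correctness.** For every model $\theta$,
$$L(P,\theta)=\int_0^\infty|R(\theta,y)|\,dy,\qquad L(C,\theta)=\int_0^\infty\big(|R(\theta,y)|+\chi(R(\theta,y))\big)\,dy,$$
and both integrands are non-negative.

Fix $\theta$ with log-volumes at most $V$, and let $\lambda$ be the $h$th largest of the numbers $w_q\,\ell(q,\theta)$. For $y<\lambda$ we have $|R(\theta,y)|\ge h\ge4\zeta$. By (12),
$$L_0:=\min\{L(P,\theta),L(C,\theta)\}\ge h\lambda/2.\tag{13}$$

Let $p$ be deep. For the probe of $\theta$, at least $h$ points satisfy (11), and one of them has $w_q\,\ell(q,\theta)\le\lambda$. By (6), $w_p\,\ell(p,\theta^\gamma)\le\Gamma\lambda$. Thus $\chi$ vanishes on $R(\theta^\gamma,y)$ when $y\ge\Gamma\lambda$. Consequently,
$$\begin{aligned}|L(C,\theta^\gamma)-L(P,\theta^\gamma)|&\le\int_0^{\Gamma\lambda}\sqrt{\zeta\,|R(\theta^\gamma,y)|}\,dy\le\sqrt{\zeta\Gamma\lambda\,L(P,\theta^\gamma)}\\&\le\frac\gamma4\sqrt{L_0\,L(P,\theta^\gamma)}\le\frac\gamma8\big(L_0+L(P,\theta^\gamma)\big),\end{aligned}$$
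where the first inequality is by (12), the second by Cauchy–Schwarz, and the third by (13) and the bound on $h$.

Combining this with Lemma 4.2(i) gives
$$L(C,\theta^\gamma)\le\Big(1+\frac\gamma4\Big)e^{2\gamma}L(P,\theta),\qquad L(P,\theta^\gamma)\le\frac{1+\gamma/8}{1-\gamma/8}\,e^{2\gamma}L(C,\theta).$$
Both factors are at most $e^{3\gamma}$, which proves (ii).

**Running time.** Describe a probe by the numbers $b_a$, the coefficients of $F_a$, and the variables $t_a=e^{\eta v_a}$. Recall that $1/\eta$ is an integer. For a fixed $p$, the validity of the probe and all the conditions (11) are determined by the signs of $O(m)$ polynomials of degree $O(1/\eta)$ in these $O(1)$ variables.

The realizable sign patterns of $s$ polynomials of degree $\Delta$ in $O(1)$ variables can be listed with $(s\Delta)^{O(1)}$ arithmetic operations [3, Chapter 13]. The list determines whether $p$ is shallow. ∎

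# 7 Wrapping All Together

Recall that $T=(\log n)^{1-1/k}+\min\{\log n,\log\log M\}$.

**Theorem 7.1 (lower bound).** Fix $d\ge1$, $k\ge2$, $\xi>0$ and $\alpha>1$.

(i) For all large $n$ and all $n\le M\le\infty$, there is a multiset of at most $n$ integer points on a line in $[-M,M]^d$ for which every $\alpha$-learning coreset has $\Omega(T)$ points.

(ii) For $d=1$, $M=\infty$ and some $n=2^{O(k\log k)}$, there is a set for which every $\alpha$-learning coreset has at least $2^k$ points. Here the hidden constant does not depend on $k$.

*Proof.* Apply Lemma 3.2 to two instances. In Lemma 3.3, take $s$ to be the largest power of two with $s^k\le c\log n$. In Lemma 3.4, take $N=\lfloor c\min\{\log n,\log\log M\}\rfloor$. For a small constant $c>0$, the sets $P$ and $BQ_i$ have total weight at most $n$ and lie in $[-M,M]^d$. The larger of the two instances has $\Omega(T)$ locations, which proves (i).

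For (ii), use Lemma 3.5 with $n=kB^4$. When $d=1$, we have $\log_2B=H=O(k\log k)$. ∎

For the upper bound, put
$$V_0=\frac d2\ln(2\pi e^\xi M^2)+\frac d2,\qquad V=2V_0.$$
Given $\theta\in\vartheta$, replace every component of log-volume above $V_0$ by $\mathcal N(0,e^\xi M^2I)$, and then inflate the result with $\gamma=\varepsilon/6$. Denote the outcome by $\hat\theta$. This map does not depend on the data. When $M=\infty$, no component is replaced.

**Theorem 7.2 (upper bound).** Let $\varepsilon\in(0,\frac12]$, and let $P$ be a stream of at most $n$ real points in $[-M,M]^d$. Given $n$, $M$ and $\varepsilon$, a one-pass algorithm outputs a weighted subset $C$ such that the following hold with probability at least $0.9$.

(i) (Correctness) For every weighted set $Q$ in $[-M,M]^d$, of any total weight, and every $\theta\in\vartheta$,
$$L(P\cup Q,\hat\theta)\le(1+\varepsilon)L(C\cup Q,\theta),\qquad L(C\cup Q,\hat\theta)\le(1+\varepsilon)L(P\cup Q,\theta).$$
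In particular, $C$ is a $(1+\varepsilon)$-learning coreset. If $\theta$ is a $\rho$-approximate optimum for $C\cup Q$, then $\hat\theta$ is a $(1+\varepsilon)^2\rho$-approximate optimum for $P\cup Q$.

(ii) (Size) $|C|\le\varepsilon^{-O(1)}\,T\,(\log\log n)^{k+1}$. Also $|C|\le\varepsilon^{-O(1)}\log n\log\log n$, even for $M=\infty$.

(iii) (Memory) The algorithm stores $(\varepsilon^{-1}\log n)^{O(1)}$ real numbers.

(iv) (Overall time) It uses $n(\varepsilon^{-1}\log n)^{O(1)}$ operations on real numbers.

*Proof.* **Streaming phase.** We use merge-and-reduce [4, 14]. Put $\gamma_*=\varepsilon/(36\log_2n)$ and $\delta=1/(100n)$. Choose $m_0=(\varepsilon^{-1}\log n)^{O(1)}$ so that Lemma 6.1 applies with these parameters whenever $m_0<m\le2m_0$.

Blocks of $m_0$ input points form level $0$. Whenever two sets of the same level are stored, take their union and apply Halve with parameter $\gamma_*$ until at most $m_0$ points remain. Store the result at the next level. Three calls suffice for each merge, and each point takes part in at most $\log_2n$ merges.

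Let $P'$ be the union of all sets stored at the end, including the last partial block. Its weights lie in $[1,n^3]$. With probability at least $0.99$ all calls succeed, and then $P'\approx_{\varepsilon/12}P$ by Lemma 4.2.

**Final phase.** Start from $P'$. When the current set has $m$ points, put
$$\gamma_m=(2T_V\ln m/m)^{1/g}.$$
While $m\ge100$ and $\gamma_m\le c\varepsilon$, apply Halve with parameter $\gamma_m$. Here $c>0$ is a small constant.

Lemma 6.1 applies to each call with $\delta=1/m$. The sizes decrease by a factor of at least $4/3$, so the failure probabilities sum to at most $0.04$. There are at most $\log_{4/3}n$ calls, so the weights stay in $[1,n^6]$.

The values $\gamma_m$ that are used increase geometrically. For small enough $c$, their sum is therefore at most $\varepsilon/12$. By Lemma 4.2, the final set $C$ satisfies $C\approx_{\varepsilon/6}P$.

The stopping rule gives $|C|\le\varepsilon^{-O(1)}T_V\log T_V$. Since $V=O(\log M)$ and $T_V=O(\log n)$, this proves (ii). Every call to Halve has an input of size $(\varepsilon^{-1}\log n)^{O(1)}$, so Lemma 6.1(iii) gives (iii) and (iv).

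**Correctness.** By Lemma 4.2, $C\cup Q\approx_{\varepsilon/6}P\cup Q$. The density of $\mathcal N(0,e^\xi M^2I)$ is at least $e^{-V_0}$ throughout the cube, while a replaced component has density below $e^{-V_0}$ everywhere. So the replacement increases no loss in the cube.

After the inflation, all log-volumes are at most $e^{\varepsilon/6}V_0\le V$. Definition 4.1 now gives (i), since $e^{\varepsilon/2}\le1+\varepsilon$. ∎

By Lemma 4.2(ii), a union of any number of successfully built coresets satisfies (i) for the union of their inputs, with the same $\varepsilon$.

# 8 Conclusion and Open Problems

For learning Gaussian mixtures of any shape from mergeable summaries, the exponent $g(d,k)+2$ of $\log n$ in [11] can be reduced to $1-1/k$, and no further. This exponent is the same in every fixed dimension and for every constant approximation factor. Without the grid, the optimal exponent is $1$.

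**Limitations.** Our coresets are not strong coresets, and by Observation 2.2 they cannot be at this size when $d\ge2$. Their size is polynomial in $1/\varepsilon$ with a degree that depends on $d$ and $k$, whereas [11] achieves $1/\varepsilon^2$. The lower bounds concern positively weighted subsets, which is the model of [11], and they use repeated points.

**Further improvements and open problems.** Our bounds differ by a factor of at most $(\log\log n)^{k+1}$ for constant $\varepsilon$. We do not know the optimal dependence on $\varepsilon$ and $d$. It is also open whether the lower bound extends to weighted sets that may use locations outside the input.
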